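# The Discrepancy Exponent 1/s Is Sharp for Acceptance-Rejection Samplers Using Unscrambled Sobol', Faure and Niederreiter Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lipschitz density on $[0,1]^{s-1}$, the acceptance-rejection sampler driven by a $(t,m,s)$-net returns $N$ points with discrepancy $O(N^{-1/s})$. We show that this exponent is sharp for every unscrambled Sobol', Faure and Niederreiter sequence in a prime base $b$, in every dimension $s\ge2$. Each such sequence admits one $C^\infty$ density whose $L_q$-discrepancy is $N^{-1/s+o(1)}$ along all net sizes $b^m$, for all $1\le q\le\infty$. This also holds in the mean under a random digital shift. A Baire-generic affine density is equally bad for infinitely many $m$. In contrast, almost every affine perturbation of a smooth density has $L_2$-discrepancy $O(N^{-1/2-1/(2s)}(\log N)^{s+1})$ along the net sizes.

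## 1 Introduction

Acceptance-rejection sampling draws from a density $\psi$ on $[0,1]^{s-1}$ by generating driver points in $[0,1]^s$, keeping those below the graph of $\psi$, and dropping their last coordinate. With independent driver points, the $N$ accepted points have discrepancy of order $N^{-1/2}$. Low-discrepancy drivers were studied numerically by Moskowitz and Caflisch [10] and by Wang [15].

Zhu and Dick [17] proved the bound $O(N^{-1/s})$ for $(t,m,s)$-nets and pseudo-convex densities. They also showed that every driver set has a concave density, depending on the set, with discrepancy at least $c_sN^{-2/(s+1)}$. Their experiments with Sobol' points were much better than the upper bound, with an observed rate of $N^{-0.659}$ in an example with $s=5$. For $s=2$ and curved densities they later obtained $O(N^{-2/3})$ with Fibonacci lattices [19].

In [18], the same authors showed that stratified inputs give the rate $N^{-1/2-1/(2s)}$, up to a logarithm. For nets they obtained rates $N^{-\alpha}$ with $1/s\le\alpha<1$, where $\alpha$ is determined by the number of elementary intervals needed to cover the graph of $\psi$. For a general smooth density this gives only $\alpha=1/s$. The argument allows no cancellation between different intervals, and the experiments suggest that the nets used in practice might satisfy a much better bound.

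We show that they do not. The following holds for every $s\ge2$ and every unscrambled Sobol', Faure or Niederreiter sequence in a prime base, with arbitrary direction numbers in the case of Sobol'.

* For one fixed $C^\infty$ density, the discrepancy is $N^{-1/s+o(1)}$ along all net sizes, even in $L_1$ (Theorem 1). For $s\ge3$ this is worse than independent sampling by a power of $N$.
* The same lower bound holds infinitely often for a residual set of affine densities. There are corresponding bounds for curved densities, which depend on their flattest point (Theorem 2).
* The half-space discrepancy and the isotropic discrepancy of the first $M$ points are $M^{-1/s+o(1)}$ as $M\to\infty$ through all integers (Corollary 1).

On the other hand, almost every affine perturbation of a smooth density attains the stratified rate in $L_2$, up to logarithms, along the net sizes (Theorem 3). Thus the bad affine densities are generic in the sense of category, but form a null set.

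The closest earlier result that we know concerns lattices. Their points lie on few parallel hyperplanes, as Marsaglia [9] observed for congruential generators. Pillichshammer and Sonnleitner [12] showed that their isotropic discrepancy is therefore at least of order $M^{-1/s}$. The two-dimensional Sobol' net has a similar, easily seen defect, since about $M^{1/2}$ of its points lie on the diagonal. In general, however, the dual vectors of a digital net are Walsh functions, and these may correlate only weakly with plane waves. Our main step is to find dual vectors of nearly minimal size with only $o(m)$ nonzero digits.

The self-similarity of the generating matrices has been used before to find close pairs of points [2, 5]. Our Lemma 2 is related to the known sparsity of powers of a polynomial over a finite field [16]. For lower bounds with respect to boxes, see Levin [8].

Section 2 fixes the notation. Section 3 contains the lower bounds and an explicit example. Section 4 proves the improved rate for almost all perturbations.

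## 2 Preliminaries

Let $s\ge2$ and $d=s-1$, and let $b$ be a prime. We write points of $[0,1]^s$ as $x=(z,x_s)$ with $z\in[0,1]^d$. Boxes are axis-parallel, $\lambda$ is Lebesgue measure on the unit cube, and $\mathbf e(y)=\exp(2\pi\mathrm iy)$. The digit of $x$ in position $(j,i)$ is the coefficient $x_{j,i}$ in the expansion $x_j=\sum_{i\ge1}x_{j,i}b^{-i}$ that does not end in a string of digits $b-1$. For $F\in\mathbb F_b((X^{-1}))$, let $\operatorname{res}F$ be the coefficient of $X^{-1}$.

**Definition 1 (classical sequence).** Let $p_1,\dots,p_s\in\mathbb F_b[X]$ be distinct monic irreducible polynomials of degrees $e_1,\dots,e_s$. For each $j$, let $y_{j,1},\dots,y_{j,e_j}$ be a basis of the polynomials of degree less than $e_j$, and put

$$R_{j,(l-1)e_j+k}=y_{j,k}/p_j^{\,l},\qquad l\ge1,\quad 1\le k\le e_j.$$

Identify $n=\sum_v n_vb^v$ with $n(X)=\sum_v n_vX^v$. The $n$-th point of the associated *classical sequence* has the digit $\operatorname{res}(n(X)R_{j,i})$ in position $(j,i)$.

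Monomial bases give the Niederreiter sequences [11], and $p_j=X-j+1$ with $y_{j,1}=1$ gives the Faure sequence [4]. Sobol' sequences [13] have $b=2$, $p_1=X$ and primitive $p_2,\dots,p_s$, with the bases determined by the initial direction numbers. See [14] and [3, Section 8.1].

We allow a digital shift, that is, digitwise addition modulo $b$ of one vector to all points. The shift is either fixed (possibly zero) or uniformly random. The symbol $\mathbb E$ denotes expectation over the shift and can be ignored in the first case. The objects constructed below may depend on a fixed shift, but never on the outcome of a random one. Implied constants may depend on the sequence, but not on the shift.

A shifted classical sequence is a $(t,s)$-sequence with $t=\sum_j(e_j-1)$. This means that every block of indices $[kb^m,(k+1)b^m)$ with $m\ge t$ gives a $(t,m,s)$-net. Let $\mu$ be the empirical probability measure of the first $M\ge2$ points, and let $\nu=\mu-\lambda$. The standard discrepancy bound for such sequences [3, Chapter 5] gives

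$$|\nu(Q)|\le D_M:=C\,(\log M)^s/M\qquad\text{for every box }Q. \tag{1}$$

As in [18, Section 4], densities are unnormalized and take values in $[0,1]$.

**Algorithm 1.** Let $\psi:[0,1]^d\to[0,1]$ have positive integral, and let $A=\{x\in[0,1]^s:x_s\le\psi(z)\}$.

1. Generate the first $M$ points of the shifted classical sequence.
2. Accept the $N=M\mu(A)$ points that lie in $A$.
3. Return their first $d$ coordinates.

**Definition 2 ($L_q$-discrepancy).** For $\mathbf t\in[0,1]^d$ let $J_{\mathbf t}=A\cap([\mathbf 0,\mathbf t)\times[0,1])$ and

$$\Delta(\mathbf t)=\frac{\mu(J_{\mathbf t})}{\mu(A)}-\frac{\lambda(J_{\mathbf t})}{\lambda(A)}.$$

The $L_q$-discrepancy of the output is $L_q(M,\psi)=\|\Delta\|_{L_q([0,1]^d)}$. We set it equal to $1$ if $N=0$. The case $q=\infty$ is the star discrepancy.

For $N>0$ the definition gives

$$\mu(A)\Delta(\mathbf t)=\nu(J_{\mathbf t})-\frac{\lambda(J_{\mathbf t})}{\lambda(A)}\,\nu(A). \tag{2}$$

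The next lemma is the covering argument of [17, 18].

**Lemma 1.** *If $\psi$ is Lipschitz, then $|\nu(A)|$ and $\sup_{\mathbf t}|\nu(J_{\mathbf t})|$ are $O(M^{-1/s})$, where the constant depends on $\psi$ only through its Lipschitz constant. Hence $N\sim\lambda(A)M$ and $L_\infty(M,\psi)=O_\psi(M^{-1/s})$.*

*Proof.* A $(t,k,s)$-net has the correct number of points in every $b$-adic cube of side $b^{-\lfloor(k-t)/s\rfloor}$. The boundary of $J_{\mathbf t}$, or of $A$, meets $O(b^{k(1-1/s)})$ of these cubes, and each contains $O(1)$ points. Apart from $O(1)$ points, the first $M$ points split into at most $b-1$ nets of each size $b^k\le M$. Sum over $k$ and use (2). ∎

Rates in $M$ and in $N$ are therefore the same, and we state them in $M$. From now on, $m$ is defined by $b^{m-1}<M\le b^m$.

## 3 Lower Bounds for the Sampler Using Classical Inputs

### 3.1 Sparse Relations Between the Digits

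Fix an integer $r$ with $b^r>\max_je_j$. Let $T=b^{2u}$ with $u\in\mathbb N$. Call an integer $l\ge1$ *exceptional* if the coefficients of $b^u,\dots,b^{2u-1}$ in the base $b$ expansion of $l-1$ contain no $r$ consecutive zeros. This depends only on $l$ modulo $T$. The proportion of exceptional residues is at most

$$(1-b^{-r})^{\lfloor u/r\rfloor}=O(T^{-\delta}),\qquad \delta=-\frac{\log_b(1-b^{-r})}{2r}\in(0,1). \tag{3}$$

A $T$-th power is visibly sparse when it is expanded in powers of a linear polynomial. For polynomials of higher degree there are carries. The following lemma shows that the expansion is still sparse.

**Lemma 2.** *Let $p$ be one of the $p_j$, of degree $e$. Let $f,h$ be polynomials with $\deg h<b^u$, and let $F=f/p^L$ with $L\in\mathbb N$. Write*

$$hF^T=c_0+\sum_{l=1}^{LT}c_l\,p^{-l}$$

*with polynomials $c_l$ such that $\deg c_l<e$ for $l\ge1$. Then $c_l=0$ for every $l\ge1$ that is not exceptional.*

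*Proof.* If $l$ is not exceptional, then $l-1=l_0+b^{v+r}l_1$ with $0\le l_0<b^v$ and $u\le v\le2u-r$. For $0\le i<e$ we have

$$X^ip^{l-1}hF^T=\bigl(X^ih\,p^{l_0}\bigr)\cdot\bigl(p^{l_1}F^{T/b^{v+r}}\bigr)^{b^{v+r}}.$$

By the Frobenius identity, all exponents of $X$ in the second factor are multiples of $b^{v+r}$. The first factor is a polynomial of degree at most

$$(e-1)+(b^v-1)+e(b^v-1)=(e+1)b^v-2\le b^{v+r}-2.$$

So no exponent in the product is congruent to $-1$ modulo $b^{v+r}$, and its residue is zero.

On the other hand, $p^{l-1}hF^T$ is the sum of a polynomial, the term $c_l/p$, and a series of degree at most $-e-1$. If $c_l\ne0$, then for $i=e-1-\deg c_l$ the residue equals the leading coefficient of $c_l$. This is a contradiction. ∎

**Lemma 3.** *For every large $m$ there are integers $a,a',K$ with*

$$a\ge m/s,\qquad a'\ge a+\sqrt m,\qquad K\ge m^{1/4}/3,\qquad a'+K\le m/s+O(\sqrt m),$$

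*and a set $\Sigma\subseteq\{1,\dots,s\}\times\{1,\dots,a\}$ with $|\Sigma|=O(m^{1-\delta/2})$, such that the following holds. On the first $b^m$ points, each digit in a position $(k,i)$ with $1\le k\le s$ and $a'<i\le a'+K$ is an $\mathbb F_b$-affine function of the digits in the positions $\Sigma$. The integers and $\Sigma$ do not depend on the shift.*

*Proof.* A shift turns linear relations into affine ones, so assume that it is zero. Choose $T=b^{2u}$ with $\sqrt m\le T<b^2\sqrt m$, and let $E=e_1\cdots e_s$. Let $a$ be the least multiple of $ET$ with $a\ge m/s$. Put

$$K=\lfloor\sqrt T/2\rfloor,\qquad a'=a+2ET-K,\qquad\Sigma=\{(j,i):i\le a,\ \lceil i/e_j\rceil\text{ is exceptional}\}.$$

The four inequalities hold for large $m$. Since $T$ divides $a/e_j$, (3) gives $|\Sigma|=O(aT^{-\delta})=O(m^{1-\delta/2})$.

Fix $(k,i)$ as in the statement, and let

$$G=p_k^{-(a'+K)/(Te_k)},\qquad \Pi=\prod_{j=1}^sp_j^{\,a/(Te_j)}.$$

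All exponents here are integers, and $\deg\Pi=sa/T$. Split $\Pi G$ into its polynomial part and a remainder, divide by $\Pi$, and take partial fractions. This gives

$$G=\sum_{j=1}^sF_j+G_0,\qquad F_j=f_j/p_j^{\,a/(Te_j)},\qquad\deg G_0\le-sa/T-1,$$

with polynomials $f_j$. By Definition 1, $R_{k,i}=hG^T$ for a polynomial $h$ with $\deg h\le e_k+K-2<\sqrt T=b^u$. Taking $T$-th powers is additive, so

$$R_{k,i}=\sum_{j=1}^shF_j^T+hG_0^T.$$

For $n<b^m$ we have

$$\deg\bigl(n(X)hG_0^T\bigr)\le(m-1)+(\sqrt T-1)-sa-T\le-2.$$

Hence the last term does not contribute to $\operatorname{res}(n(X)R_{k,i})$. By Lemma 2, each $hF_j^T$ is a polynomial plus a linear combination of the $R_{j,i'}$ with $(j,i')\in\Sigma$. Polynomials have residue zero, and the claim follows. ∎

### 3.2 Large Exponential Sums

Fix numbers $1-\delta/2<\vartheta<\theta<1$, and put

$$V=\exp(m^\vartheta),\qquad\omega(M)=\exp\bigl(-(\log M)^\theta\bigr).$$

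Both quantities are $M^{o(1)}$, and $V^k\omega(M)\to0$ for every fixed $k$.

We now find a large exponential sum with frequency of size $M^{1/s+o(1)}$. Both its location and its approximate direction can be prescribed.

**Lemma 4.** *Fix $\epsilon,\Lambda>0$ and let $M$ be large enough. Assume the following.*

* *The box $Q\subseteq[0,1]^s$ has all sides at least $M^{-1/s}$, and $\lambda(Q)\ge M^{-1+1/s+\epsilon}$.*
* *The continuous function $w:Q\to[0,1]$ is at least $2^{-s}$ on the concentric box with halved sides.*
* *The vector $\sigma_0\in\mathbb R^d$ satisfies $|\sigma_0|_\infty\le\Lambda$.*

*Then there is $\xi=(\xi',\xi_s)\in\mathbb Z^s$ with*

$$M^{1/s}\le\xi_s\le M^{1/s}V,\qquad|\xi'/\xi_s+\sigma_0|_\infty\le b^{-m^{1/5}},$$

*such that*

$$\mathbb E\Bigl|\int_Qw(x)\,\mathbf e(\xi\cdot x)\,d\mu(x)\Bigr|\ge\frac{\lambda(Q)}V.$$

*Proof.* Take $a,a',K,\Sigma$ from Lemma 3. Define $\zeta\in\mathbb Z^s$ by $\zeta_s=b^{\lfloor K/2\rfloor}$ and $\zeta_j=-\lfloor\zeta_s\sigma_{0,j}\rfloor$ for $j<s$. Modulo one,

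$$b^{a'}\zeta\cdot x\equiv\sum_{j=1}^s\zeta_j\sum_{i=1}^Kx_{j,a'+i}\,b^{-i}+O(b^{-K/2}).$$

By Lemma 3, for each shift there is a function $U$ of modulus one, depending only on the digits in $\Sigma$, such that

$$U(x)\,\mathbf e(b^{a'}\zeta\cdot x)=1+O(b^{-K/2})\qquad\text{at all }M\text{ driver points}. \tag{4}$$

*Smoothing.* Extend $U$ periodically. Let $\widetilde U$ be its convolution, in every variable, with the Fejér kernel of order $mb^a$. Then $|\widetilde U|\le1$, and the frequencies $\eta$ of $\widetilde U$ satisfy $|\eta|_\infty<mb^a$.

The kernel is at most $1/(4mb^ay^2)$ for $|y|\le1/2$. Its mass outside $|y|<m^{-1/2}b^{-a}$ is therefore at most $m^{-1/2}/2$. Since $U$ is constant on $b$-adic cubes of side $b^{-a}$, we get $|U(x)-\widetilde U(x)|\le sm^{-1/2}$, unless some $x_j$ is within $m^{-1/2}b^{-a}$ of $b^{-a}\mathbb Z$.

The sides of $Q$ are at least $b^{-a}$. Hence the excluded part of $Q$ is a union of at most $s(b^a+1)$ boxes of total volume $O(m^{-1/2}\lambda(Q))$. As $b^aD_M=M^{-1+1/s+o(1)}$, (1) shows that its $\mu$-measure is $o(\lambda(Q))$. Also by (1),

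$$\mu(Q)=(1+o(1))\lambda(Q),\qquad\int_Qw\,d\mu\ge(4^{-s}-o(1))\lambda(Q).$$

Together with (4), this gives for every shift

$$\Bigl|\int_Qw(x)\widetilde U(x)\,\mathbf e(b^{a'}\zeta\cdot x)\,d\mu(x)\Bigr|\ge\tfrac12\,4^{-s}\lambda(Q). \tag{5}$$

*The Fourier coefficients.* Regard a function of the first $a$ digits of each coordinate as a function of $\lfloor b^ax\rfloor\in(\mathbb Z/b^a\mathbb Z)^s$. Prescribing the digit in position $(j,i)$ restricts $\lfloor b^ax_j\rfloor$ to an interval modulo $b^{a-i+1}$. The $k$-th discrete Fourier coefficient of an interval is at most $1/(2|k|)$ in modulus, where $k\neq0$ is taken with least absolute value. So the coefficients of this indicator have $\ell_1$-norm at most $2+a\log b$.

This norm is submultiplicative. Moreover, $U$ is a combination, with coefficients of modulus one, of the indicators of the $b^{|\Sigma|}$ digit patterns on $\Sigma$. Finally, the $\eta$-th Fourier coefficient of a step function is bounded in modulus by its discrete coefficient at $\eta\bmod b^a$. The coefficients of $\widetilde U$ are therefore bounded by numbers $C_\eta$ that do not depend on the shift and satisfy

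$$\sum_{|\eta|_\infty<mb^a}C_\eta\le(2m)^s\bigl(b(2+a\log b)\bigr)^{|\Sigma|}=\exp\bigl(O(m^{1-\delta/2}\log m)\bigr)=o(V).$$

*Choice of $\xi$.* Expand $\widetilde U$ in (5) and take expectations. Some $\xi=b^{a'}\zeta+\eta$ with $|\eta|_\infty<mb^a$ then has the required exponential sum. Since $a'\ge a+\sqrt m$, we have

$$b^a\le\xi_s\le2b^{a'+K},\qquad|\xi'/\xi_s+\sigma_0|_\infty=O\bigl(b^{-K/2}+mb^{-\sqrt m}\bigr).$$

The stated bounds follow from Lemma 3 and $\vartheta>1/2$. ∎

**Corollary 1.** *For every classical sequence, every fixed digital shift and all large $M$,*

$$M^{-1/s}\omega(M)\le\sup_{H\text{ half-space}}|\nu(H)|\le\sup_{H\text{ convex}}|\nu(H)|=O(M^{-1/s}).$$

*Proof.* A $(t,k,s)$-net has discrepancy $O(b^{-k/s})$ with respect to convex sets [17, Lemma 1]. Splitting into nets as in Lemma 1 gives the upper bound.

For the lower bound, apply Lemma 4 with $Q=[0,1]^s$, $w=1$ and $\sigma_0=0$. Since $\int\mathbf e(\xi\cdot x)\,d\lambda=0$, partial integration gives

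$$\frac1V\le\Bigl|\int\mathbf e(\xi\cdot x)\,d\nu\Bigr|\le2\pi|\xi|_1\sup_c|\nu\{x:\xi\cdot x\le c\}|.$$

It remains to note that $|\xi|_1\le sM^{1/s}V$. ∎

### 3.3 Lower Bounds on the $L_q$-discrepancy

An error in the number of accepted points need not produce any discrepancy, because the two terms in (2) can cancel. We rule this out with a test function of mean zero on a small box.

Call a density *$\Lambda$-regular* if its Lipschitz constant is at most $\Lambda$ and its values lie in $[1/\Lambda,1-1/\Lambda]$. For an affine function $\ell$, let $\|\ell\|$ be the largest modulus of its coefficients.

**Lemma 5.** *Fix $\epsilon,\Lambda>0$ and let $M$ be large enough. Let $\psi$ be $\Lambda$-regular, and let $B\subseteq[0,1]^d$ be a box with sides $\rho_j\in[M^{-1/s+\epsilon},V^{-3}]$. Assume that*

$$|\psi-\psi_0|\le M^{-1/s}V^{-3}\quad\text{on }B,$$

*where $\psi_0$ is affine with gradient $\sigma_0$ and $|\sigma_0|_\infty\le\Lambda$. Then there is an affine function $\ell$ with $\|\ell\|=O(b^{-m^{1/5}})$ such that every $\Lambda$-regular density $\phi$ that equals $\psi+\ell$ on $B$ satisfies*

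$$\mathbb E\,L_q(M,\phi)\ge\lambda(B)^{1+1/q}M^{-1/s}V^{-3}\qquad\text{for all }1\le q\le\infty.$$

*Proof.* Let $z^0$ be the lower corner of $B$. On $B$ define

$$w(z)=\prod_{j=1}^d\sin^2\frac{\pi(z_j-z_j^0)}{\rho_j},\qquad g(z)=w(z)\,\mathbf e(2z_1/\rho_1),$$

and let $g=0$ outside $B$. Then $\int g\,dz=0$.

Apply Lemma 4, with $\epsilon/2$ in place of $\epsilon$, to $w$, $\sigma_0$ and $Q=B\times(\psi(z^0),\psi(z^0)+1/V]$. With the resulting $\xi$, put

$$\sigma=\frac{(2/\rho_1,0,\dots,0)-\xi'}{\xi_s},\qquad\phi_0(z)=\psi(z)+(\sigma-\sigma_0)\cdot(z-z^0).$$

Since $\rho_1\xi_s\ge M^\epsilon$, we have $|\sigma-\sigma_0|_\infty\le2b^{-m^{1/5}}$. Since $\xi_s|\psi-\psi_0|\le V^{-2}$ on $B$, we have for $z\in B$

$$\xi\cdot x=2z_1/\rho_1+\xi_s(x_s-\phi_0(z))+\text{const}+O(V^{-2}). \tag{6}$$

Let $Z=\{x:z\in B,\ 0<x_s-\phi_0(z)\le1/V\}$. On $B$ we have $\phi_0=\psi(z^0)+O(V^{-3})$. So the symmetric difference of $Z$ and $Q$ lies in two boxes of volume $O(V^{-3}\lambda(B))$. By (1), its $\mu$-measure obeys the same bound.

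The error term in (6) also changes the integral in Lemma 4 by only $O(V^{-2}\mu(Q))=O(V^{-3}\lambda(B))$. Therefore

$$\mathbb E\Bigl|\int_Zg(z)\,\mathbf e\bigl(\xi_s(x_s-\phi_0(z))\bigr)\,d\nu(x)\Bigr|\ge\frac{\lambda(B)}{2V^2}. \tag{7}$$

Here we replaced $\mu$ by $\nu$, which is allowed because $\int g\,dz=0$ makes the Lebesgue integral vanish.

For $0\le c\le1/V$, let $\Phi(c)=\int_{\{x_s\le\phi_0(z)+c\}}g(z)\,d\nu(x)$. The integral in (7) equals

$$\mathbf e(\xi_s/V)\Phi(1/V)-\Phi(0)-2\pi\mathrm i\,\xi_s\int_0^{1/V}\mathbf e(\xi_sc)\Phi(c)\,dc.$$

As $2+2\pi\xi_s/V\le9M^{1/s}$, there is $c\in[0,1/V]$ with

$$\mathbb E|\Phi(c)|\ge\tfrac1{20}\lambda(B)M^{-1/s}V^{-2}. \tag{8}$$

Put $\ell(z)=(\sigma-\sigma_0)\cdot(z-z^0)+c$. This function has the required size.

Now let $\phi$ be as in the statement, and let $A$ and $\Delta$ refer to $\phi$. The function $g^*=(-1)^d\partial_1\cdots\partial_dg$ is supported in $B$ and is $O(1/\lambda(B))$. It satisfies $g(z)=\int g^*(\mathbf t)1_{[\mathbf 0,\mathbf t)}(z)\,d\mathbf t$. Integrating (2) against $g^*$ gives

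$$\mu(A)\int g^*\Delta\,d\mathbf t=\Phi(c)-\frac{\nu(A)}{\lambda(A)}\int_Bg(z)\bigl(\phi(z)-\phi(z^0)\bigr)\,dz.$$

By Lemma 1, the last term is $O(M^{-1/s}V^{-3}\lambda(B))$, which is negligible compared with (8). By Hölder's inequality, the left side is $O(\lambda(B)^{-1/q}L_q(M,\phi))$. The result follows because $V\to\infty$. ∎

Lemma 5 prescribes the density only on a small box. We can therefore use a different box for each $m$.

**Theorem 1.** *Let $s\ge2$ and consider a classical sequence with a fixed or uniformly random digital shift. Let $\psi_0:[0,1]^d\to(0,1)$ be affine. Then every $C^\infty$-neighbourhood of $\psi_0$ contains a $C^\infty$ density $\psi$ such that*

$$M^{-1/s}\omega(M)\le\mathbb E\,L_1(M,\psi)\le\mathbb E\,L_\infty(M,\psi)\le C_\psi M^{-1/s}$$

*for $M=b^m$ and all large $m$.*

*Proof.* Fix $\Lambda$ such that $\psi_0$ is $(\Lambda/2)$-regular. Let $\chi\in C^\infty(\mathbb R^d)$ be supported in the unit ball and equal to $1$ near the origin. For large $m$, put

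$$z^{(m)}=(1/m,1/2,\dots,1/2),\qquad\chi_m(z)=\chi\bigl(4m^2(z-z^{(m)})\bigr).$$

The functions $\chi_m$ have disjoint supports. Moreover, $\chi_m=1$ on the cube $B_m$ with centre $z^{(m)}$ and side $V^{-3}=\exp(-3m^\vartheta)$.

Lemma 5, applied to $\psi_0$ and $B_m$ with $M=b^m$ and $\epsilon=1/(2s)$, gives an affine function $\ell_m$. Define

$$\psi=\psi_0+\sum_{m\ge m_0}\chi_m\ell_m.$$

For each $k$, the $C^k$-norm of the $m$-th term is $O_k(m^{2k}b^{-m^{1/5}})$. Hence the series converges in $C^\infty$. For large $m_0$, the density $\psi$ is $\Lambda$-regular and lies in the given neighbourhood.

Since $\psi=\psi_0+\ell_m$ on $B_m$, Lemma 5 gives

$$\mathbb E\,L_1(b^m,\psi)\ge M^{-1/s}V^{-6d-3}\ge M^{-1/s}\omega(M).$$

The upper bound is Lemma 1. ∎

We turn to affine perturbations of a given density. For continuous $\psi:[0,1]^d\to(0,1)$, let $\mathcal A_\psi$ be the set of affine functions $\ell$ with $0<\psi+\ell<1$. Identifying $\ell$ with its coefficients makes $\mathcal A_\psi$ an open subset of $\mathbb R^s$. A subset is *residual* if it contains a countable intersection of dense open sets.

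**Theorem 2.** *Consider a sequence and a shift as in Theorem 1, and let $\psi:[0,1]^d\to(0,1)$ be Lipschitz. Suppose that near some point $z^*$*

$$|\psi(z)-\psi_0(z)|\le C\sum_{j=1}^d|z_j-z_j^*|^{k_j},$$

*where $\psi_0$ is affine, $k_j\in(1,\infty]$, and terms with $k_j=\infty$ are omitted. Let $1\le q\le\infty$ and*

$$\alpha=\frac1s\Bigl(1+\Bigl(1+\frac1q\Bigr)\sum_{j=1}^d\frac1{k_j}\Bigr).$$

*(i) There are affine functions $\ell_M\to0$ such that $\mathbb E\,L_q(M,\psi+\ell_M)\ge2M^{-\alpha}\omega(M)$ for all large integers $M$.*

*(ii) For all $\ell$ in a residual subset of $\mathcal A_\psi$, we have $\mathbb E\,L_q(M,\psi+\ell)\ge M^{-\alpha}\omega(M)$ for infinitely many $M=b^m$.*

*In particular, if $\psi$ is affine, both statements hold with $\alpha=1/s$.*

*Proof.* Take a box $B\subseteq[0,1]^d$ containing $z^*$ with sides $\rho_j=V^{-4}M^{-1/(sk_j)}$. On $B$ we have $|\psi-\psi_0|=O(V^{-4}M^{-1/s})$. Since all $k_j>1$, Lemma 5 applies for some fixed $\epsilon$ and $\Lambda$. With $\phi=\psi+\ell$ it gives the lower bound $M^{-\alpha}V^{-8d-3}$. This proves (i).

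For (ii), let $\mathcal O_k$ be the interior of the set of those $\ell\in\mathcal A_\psi$ for which the inequality in (ii) holds for some $m\ge k$. It suffices to show that $\mathcal O_k$ is dense. Given $\ell_0\in\mathcal A_\psi$, apply (i) to $\psi+\ell_0$. This gives $\ell_1$ arbitrarily close to $\ell_0$, and $m\ge k$, for which the inequality holds with a factor $2$ to spare.

The map $\ell\mapsto L_q(M,\psi+\ell)$ is continuous wherever no driver point lies on the graph of $\psi+\ell$. For a fixed shift, add a small positive constant to $\ell_1$. This leaves the accepted set unchanged and moves the graph off all driver points, so the new function belongs to $\mathcal O_k$.

For a random shift, every driver point is uniformly distributed and almost surely avoids the graph. The expectation is then continuous at $\ell_1$ by dominated convergence, so $\ell_1\in\mathcal O_k$. ∎

**Remark 1.** Let $q=\infty$. For the Gaussian $\psi(z)=\frac12\exp\bigl(-8\sum_j(z_j-\frac12)^2\bigr)$, take $z^*=(\frac34,\frac12,\dots,\frac12)$. All derivatives $\partial_1\partial_j\psi$ vanish there, so we may take $k_1=3$ and $k_j=2$ for $j>1$. Then $\alpha=\frac12+\frac1{3s}$, which is smaller than the exponent $\frac12+\frac1{2s}$ for stratified inputs.

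For the strictly concave polynomial $\frac34-\frac1s\sum_j(z_j-\frac12)^k$ with $k$ even, we get $\alpha=\frac1s+\frac{s-1}{ks}$. This is below $\frac12$ when $s\ge3$ and $k\ge6$.

**Example 1.** Here is an explicit case in which the factor $\omega(M)$ is not needed. Take the unshifted Faure sequence with $s=3$ and $b=7$, and let

$$\psi(z)=\max\{0,\min\{1,\tfrac13-z_1+2z_2\}\}.$$

Let $T$ be a power of $7$, $S=7^T$ and $M=S^3/7$. Raise the identity

$$\frac1X-\frac2{X-1}+\frac1{X-2}=\frac2{X(X-1)(X-2)}$$

to the power $T$. The right side then has degree $-3T$. Hence the first $M$ points satisfy $k_1-2k_2+k_3\equiv0\pmod7$, where now $k_j=\lfloor Sx_j\rfloor$. Since $t=0$, each of the $M$ cubes of side $1/S$ that satisfy this congruence contains exactly one point.

Write $S/3=n_0+7/3$, so that $7\mid n_0$. Fix a $7$-adic square $B$ on which $0<\psi<1$, and let $T$ be large. The number $S(x_1-2x_2+x_3)$ differs from $k_1-2k_2+k_3$ by less than $2$. So a point above $B$ is accepted exactly when $k_3\le k^*:=n_0-k_1+2k_2$.

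The column $(k_1,k_2)$ therefore contains $\lfloor k^*/7\rfloor+1$ accepted points, while $M$ times its volume below the graph is $(k^*+17/6)/7$. Over seven consecutive values of $k_1$, the average excess is $1/6$. Thus

$$\nu\bigl(A\cap(B\times[0,1])\bigr)=\frac{7\lambda(B)}{6S}.$$

By (2) and inclusion-exclusion, this differs from $\frac{\nu(A)}{\lambda(A)}\int_B\psi$ by at most $4L_\infty(M,\psi)$. Apply this to two such squares of equal size with different values of $\int_B\psi$, and eliminate $\nu(A)$. We obtain $L_\infty(M,\psi)\ge cM^{-1/3}$ for all large $M$ of this form, which matches Lemma 1.

## 4 Improved Rate of Convergence for Almost All Affine Perturbations

We now show that the sampler attains the $L_2$ rate of stratified inputs, up to logarithms, outside a null set of perturbations. In particular, for affine $\psi$ and $q\le2$, the residual set in Theorem 2 has measure zero.

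The averaging argument goes back to Kendall [7]. The expression of a mean square discrepancy through a distance kernel follows Alexander [1].

**Lemma 6.** *Let $\psi:[0,1]^d\to(0,1)$ be $C^\infty$, and let $J_{\mathbf t}^\ell$ be the set $J_{\mathbf t}$ for the density $\psi+\ell$. Then, uniformly in $\mathbf t$ and in the shift,*

$$\int_{\mathcal A_\psi}\nu(J_{\mathbf t}^\ell)^2\,d\ell=O_\psi\bigl(M^{-1-1/s}(\log M)^{2s}\bigr).$$

*Proof.* Let $\nu_{\mathbf t}$ be the restriction of $\nu$ to $[\mathbf 0,\mathbf t)\times[0,1]$, and let $\tau=\nu_{\mathbf t}\otimes\nu_{\mathbf t}$. By (1), the $\tau$-measure of every box in $[0,1]^{2s}$ is at most $D_M^2$ in modulus. Partial integration, as in the Koksma–Hlawka inequality, gives

$$\Bigl|\int_Pf\,d\tau\Bigr|\le D_M^2\sum_{\gamma\in\{0,1\}^{2s}}\rho^{|\gamma|}\sup_P|\partial^\gamma f| \tag{9}$$

for every cube $P$ of side $\rho$ and every $f$ that is smooth on its closure.

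Write $\ell(z)=c+\sigma\cdot z$ and $h_\sigma(x)=x_s-\psi(z)-\sigma\cdot z$. Then $\nu(J_{\mathbf t}^\ell)=\nu_{\mathbf t}\{h_\sigma\le c\}$. On $\mathcal A_\psi$ we have $|c|\le1$ and $|\sigma|_\infty\le2$.

Choose a smooth, compactly supported function $\kappa\ge1_{[-2,2]^d}$. Choose $c_0\ge1$ with $|h_\sigma|\le c_0$ for all $\sigma$ in its support. For such $\sigma$,

$$\int_{-c_0}^{c_0}\nu_{\mathbf t}\{h_\sigma\le c\}^2\,dc=\int\Bigl(c_0-\frac{h_\sigma(x)+h_\sigma(x')}2-\frac{|h_\sigma(x)-h_\sigma(x')|}2\Bigr)\,d\tau(x,x').$$

Integrate this against $\kappa(\sigma)\,d\sigma$. By (9), the first two terms contribute $O(D_M^2)$. It remains to bound $\int W\,d\tau$, where

$$W(x,x')=H\bigl(z-z',\,x_s-x_s'-\psi(z)+\psi(z')\bigr),\qquad H(z,y)=\int|y-\sigma\cdot z|\,\kappa(\sigma)\,d\sigma.$$

The function $H$ is positively homogeneous of degree one, and it is smooth away from the origin. Indeed, it is linear near every point $(0,y)$ with $y\ne0$. Where $z_j\ne0$, smoothness follows on replacing the integration variable $\sigma_j$ by $y-\sigma\cdot z$. Since $x\mapsto(z,x_s-\psi(z))$ is smooth and bi-Lipschitz, we obtain

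$$|\partial^\gamma W(x,x')|=O_\gamma\bigl(|x-x'|^{1-|\gamma|}\bigr). \tag{10}$$

Let $k_0=\lceil m/s\rceil$, and say that two cubes touch if their closures meet. Partition $[0,1)^{2s}$ into products $Q\times Q'$ of $b$-adic cubes of a common side $b^{-k}$, of the following two kinds.

* We have $k\le k_0$, the cubes do not touch, and their parents do. By (9) and (10), such a product contributes $O(b^{-k}D_M^2)$.
* We have $k=k_0$ and the cubes touch. Here $W=O(b^{-k})$, and the total variation of $\nu_{\mathbf t}$ on each cube is at most $2b^{-sk_0}+D_M=O(D_M)$. The contribution is again $O(b^{-k}D_M^2)$.

There are $O(b^{sk})$ products of side $b^{-k}$. The total is therefore $O(b^{(s-1)k_0}D_M^2)=O(M^{-1-1/s}(\log M)^{2s})$. ∎

**Theorem 3.** *Consider a sequence and a shift as in Theorem 1, and let $\psi:[0,1]^d\to(0,1)$ be $C^\infty$. Then for Lebesgue almost every $\ell\in\mathcal A_\psi$,*

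$$\mathbb E\,L_2(M,\psi+\ell)=O\bigl(M^{-1/2-1/(2s)}(\log M)^{s+1}\bigr)\qquad\text{as }M=b^m\to\infty.$$

*Proof.* Let $A^\ell$ be the set $A$ for $\psi+\ell$, and put $Y_m(\ell)=\mu(A^\ell)L_2(b^m,\psi+\ell)$. Note that $\nu(A^\ell)=\nu(J^\ell_{(1,\dots,1)})$. By (2) and Lemma 6,

$$\int_{\mathcal A_\psi}\sum_{m\ge1}\frac{b^{m(1+1/s)}}{m^{2s+2}}\,\mathbb E\,Y_m(\ell)^2\,d\ell=O\Bigl(\sum_{m\ge1}m^{-2}\Bigr)<\infty.$$

Hence the terms of the series tend to zero for almost every $\ell$. By Lemma 1, $\mu(A^\ell)\ge\lambda(A^\ell)/2$ for large $m$, uniformly in the shift. The Cauchy–Schwarz inequality completes the proof. ∎

**Remark 2.** Theorem 1 separates two randomizations of the same net. Under Owen's scrambling, the indicator of a set whose boundary has finite Minkowski content is integrated with root mean square error $O(M^{-1/2-1/(2s)})$, by He and Wang [6]. Under a random digital shift, the mean discrepancy for a fixed $C^\infty$ density can be $M^{-1/s+o(1)}$.

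**Remark 3.** The lower bounds are asymptotic. The number $\theta$ is close to $1$ when the degrees $e_j$ are large, so the bounds say little about practical sample sizes. We do not know whether $\omega(M)$ can be replaced by a constant for Sobol' sequences with $s\ge3$. Nor do we know whether the exponents in Remark 1 are sharp, or whether Theorem 3 holds for the star discrepancy in all dimensions.
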